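# RANDOMIZED 2-OPT IS NOT ASYMPTOTICALLY OPTIMAL ON RANDOM EUCLIDEAN PROBLEMS: LIMITS TO INTERVAL ESTIMATION OF THE OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extreme-value intervals for the optimum of a traveling salesman problem assume that repeated local search reveals where the optimum lies. We study 2-opt on $n$ independent uniform points in a square. The search starts from a random tour and selects improving exchanges uniformly at random, or with any bounded bias. We prove that the final tour exceeds the optimum by a fixed percentage, except with probability smaller than every power of $1/n$. Thus no polynomial number of restarts approaches the optimum, and no Weibull law with bounded shape, located at the optimum, describes the output. If each observation is the best of $m$ runs, intervals whose width is a bounded multiple of the sample range have vanishing average coverage as $m$ doubles through a polynomial range.

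## INTRODUCTION

Golden and Alt [8] proposed to measure the error of a heuristic statistically. They ran 2-opt from independent random tours, fitted a Weibull distribution to the lengths obtained, and identified its location parameter with the optimal length. The underlying question is whether the tours that 2-opt actually finds come close to the optimum at all.

Experiments suggest that on large random Euclidean problems they do not [9]. The reliability of the statistical method has also been examined empirically [2,7]. Masuyama, Dan, and Umetani [11] show that multi-start methods improve slowly, under extreme-value assumptions on the heuristic values.

The approximation theory of 2-opt concerns the worst local optimum. For uniform points, every 2-optimal tour is within a constant factor of optimal with high probability [3]; see also [4]. Over all planar instances the worst ratio has order $\log n/\log\log n$ [1]. Manthey and van Rhijn [10] exhibit bad local optima on random instances for a heuristic that only removes crossings. These results give no lower bound for the tour actually returned, since the optimal tour is itself a local optimum.

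The closest work is by Frieze and Pegden [5,6]. They separate Euclidean functionals by planting small configurations at positive density, and they show that polynomial-time "scalefree" heuristics are not asymptotically optimal if $P\ne NP$. We borrow their planting idea. The new difficulty is that 2-opt is not a local process. Its initial edges span the square, a passing edge can break up a planted configuration, and one exchange can reverse half of the tour.

We prove that randomized 2-opt stops a fixed percentage above the optimum. We know of no earlier proof of such a bound. The main step is an estimate for the long edges that holds at all scales and for the whole remainder of the search.

## STATISTICAL BACKGROUND

Place $n$ cities independently and uniformly in a square of area $n$, and let $L^*$ be the optimal tour length. An *exchange* removes two arcs $(x,y)$ and $(a,b)$ of a directed tour and inserts the edges $\{x,a\}$ and $\{y,b\}$. It is *improving* if its gain

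$$|xy|+|ab|-|xa|-|yb|$$

is positive. Adjacent arcs have gain zero. At any moment, a given pair of cities can be made an edge by at most two exchanges.

Fix $\kappa\ge1$. A *run* is the following procedure.

STEP 1: Choose a uniformly random tour.

STEP 2: Give each improving exchange a weight in $[1,\kappa]$. The weights may depend on the cities and on the history of the search.

STEP 3: If there is no improving exchange, stop. Otherwise perform one, chosen with probability proportional to its weight, and return to Step 2.

For $\kappa=1$, this amounts to testing random pairs of arcs and accepting every improvement.

**THEOREM 1:** There are constants $C_0$ and $\delta=\delta(\kappa)>0$ such that the final length $L$ of a run is at most $C_0n$ and, for every $A$,

$$\operatorname{Prob}\{L\le L^*+\delta n\}=O(n^{-A}).$$

In particular, with probability tending to one, the best of polynomially many runs is longer than $(1+\delta/C_0)L^*$.

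The method of [8] takes $S$ independent values $L_1,\dots,L_S$ with minimum $v$. Each is regarded as the smallest of a large number $m$ of values, and is therefore modeled by

$$W(t)=1-\exp\{-((t-L^*)/\sigma)^\beta\},\qquad t\ge L^*. \tag{1}$$

Under (1), the interval $[v-\sigma,v]$ contains $L^*$ with probability $1-e^{-S}$. The reported interval is $[v-\tilde b,v]$, where $\tilde b$ estimates $\sigma$. The order-statistic estimate in [8], which is there refined by maximum likelihood, is at most twice the sample range. The Robson–Whitlock interval considered in [8] also has width at most a constant times the range.

## INTERVAL ESTIMATION OF THE OPTIMUM

**THEOREM 2:** Fix $\kappa$ and $A$, and let the runs be independent and identically distributed given the cities.

(a) Let $v$ be the best of at most $n^A$ runs, and let $\tilde b$ be any data-dependent width. The probability that $[v-\tilde b,v]$ contains $L^*$ while $\tilde b/v\le\delta/C_0$ tends to zero.

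(b) For every $\beta_0$ there is $\delta_0>0$ such that, with probability tending to one, the distribution of $L$ given the cities has Kolmogorov distance at least $\delta_0$ from every law (1) with $\beta\le\beta_0$.

(c) Fix $S$ and $K$. Let each $L_i$ be the best of $m=2^j$ runs, and let $\tilde b$ be at most $K$ times the range of $L_1,\dots,L_S$. The coverage probabilities $P_j$ of $[v-\tilde b,v]$ satisfy

$$\sum_{0\le j\le A\log_2n}P_j\le 2KSC_0/\delta+o(1).$$

Their average is therefore $O(1/\log n)$.

PROOF: Part (a) follows from Theorem 1 and a union bound.

For (b), the conditional distribution function equals 1 at $L^*+C_0n$ and tends to 0 in probability at $L^*+\delta n$. On the other hand, if $W(L^*+C_0n)\ge1/2$, then $W(L^*+\delta n)\ge1-2^{-(\delta/C_0)^{\beta_0}}$.

For (c), let $\mu_j$ be the expected best of $2^j$ runs. Then $E|L_1-L_2|=2(\mu_j-\mu_{j+1})$, so the expected range is at most $2S(\mu_j-\mu_{j+1})$. Coverage requires either $v\le L^*+\delta n$ or a range of at least $\delta n/K$. Apply Theorem 1 to the first event and Markov's inequality to the second, and sum over $j$. ∎

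The rest of the paper proves Theorem 1.

## INEQUALITIES FOR EXCHANGES

An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. We may take the cities to be a Poisson process of intensity one, since conditioning on exactly $n$ cities multiplies probabilities by $O(\sqrt n)$. Overwhelmingly there are between $n/2$ and $2n$ cities. The letters $c,C$ denote positive constants.

We run the search in continuous time, each improving exchange occurring at a rate equal to its weight. This does not change the law of the final tour. For a function $F$ of the tour, let $F^\uparrow$ and $F^\downarrow$ be the sums, over all improving exchanges, of the rate times the increase and the decrease of $F$, respectively. The *drift* of $F$ is $F^\uparrow-F^\downarrow$. If every jump of $F$ has size at most $F/(10p)$, then

$$\text{drift of }F^p\ \le\ pF^{p-1}\left(2F^\uparrow-\tfrac12F^\downarrow\right). \tag{2}$$

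An arc has *scale* $d=2^i$, $i\in\mathbb Z$, if its length lies in $[d,2d)$. Its *class* consists of its scale and the cells containing its tail and its head in a grid of side $d/4$. We use two facts, similar to those behind the packing argument in [3].

- Exchanging two arcs of the same class gains at least $d$ and creates edges shorter than $0.36d$.
- The arcs of scale $d$ with an end in a given square of side $d$ belong to $O(1)$ classes.

**LEMMA 1:** With at most $2n$ cities, every 2-optimal tour has length at most $C_0n$. Overwhelmingly, the length at every time $t$ is at most $Cn(1+1/t)$.

PROOF: Let $L$ be the current length, and suppose $L\ge C_0n$ with $C_0$ large. Sum over the classes of scale $d\ge1$, writing $N$ for the number of arcs in a class. We have $\sum d\le Cn$ and $\sum dN\ge L/4$. By Cauchy's inequality,

$$L^\downarrow\ge\sum d\,N(N-1)/2\ge cL^2/n .$$

This proves the first claim.

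Put $p=\lceil n^{1/4}\rceil$ and $\theta=2^iC_0n$. Jumps of $L$ are at most $3\sqrt n$, so by (2) the drift of $L^p$ is at most $-cp(\theta/n)L^p$ while $L>\theta$. The passage from $L\le2\theta$ to $L\le\theta$ therefore takes longer than $Cn/\theta$ with probability at most $(2/e)^p$. Add the times over the $O(\log n)$ values of $i$. ∎

Long edges will be controlled by localized power sums, in the spirit of the moment inequalities of kinetic theory. For $q>1$, a length $\ell$, and a center $z$, put

$$\vartheta=(q-1)8^{-q-2},\qquad w(e)=\exp(-\vartheta\,|\operatorname{mid}(e)-z|/\ell),\qquad F_{q,z}=\sum_e w(e)|e|^q .$$

**LEMMA 2:** Let an improving exchange remove edges $e,f$ of lengths $s\ge s'$, where $s\le\ell$. Let $u$ be the length of the shorter new edge, and let $\Delta$ be the change in $F_{q,z}$ divided by $w(e)$.

(a) If $u\ge4s'$, then $\Delta\le-c_q\,us^{q-1}$.

(b) If $u<4s'$, then $\Delta\le C_q\,s's^{q-1}$. If also $q=1+\gamma\le5/4$, then $\Delta\le C\gamma(ss')^{q/2}(s'/s)^{1/8}$, with $C$ absolute.

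PROOF: Put $\bar s=s+s'$ and $\phi(t)=(\bar s-t)^q+t^q$. This function is convex and decreases on $[0,\bar s/2]$, and $u<\bar s/2$.

The longer new edge has length less than $\bar s-u$, and its midpoint is within $(u+s')/2$ of that of $e$. The other two midpoints are within $s$ of that of $e$. Hence

$$\Delta\le\phi(u)-\phi(s')+2^{q+1}\vartheta(u+s')s^{q-1}. \tag{3}$$

In case (a), $s'\le\bar s/4$. By convexity, the slope of $\phi$ between $s'$ and $u$ is at most its slope between $\bar s/4$ and $\bar s/2$, which is

$$-4\bar s^{\,q-1}\left[(3/4)^q+(1/4)^q-2(1/2)^q\right]\le-(q-1)4^{-q-1}s^{q-1}.$$

So $\phi(u)-\phi(s')\le-3(q-1)4^{-q-2}us^{q-1}$. The last term of (3) is less than one third of the magnitude of this bound.

In case (b), use $\phi(u)\le\phi(0)$. The first bound is immediate. For $q=1+\gamma$,

$$\phi(0)-\phi(s')=s(\bar s^\gamma-s^\gamma)+s'(\bar s^\gamma-s'^\gamma)\le\gamma\bar s^\gamma s'\bigl(1+\log(\bar s/s')\bigr).$$

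Since $\vartheta\le\gamma$, we get $\Delta\le C\gamma s^{\gamma+1/4}s'^{3/4}$, which implies the second bound. ∎

We next show how a long arc is split. Given cities $x,y$ at distance $s$, take coordinates with $x=(0,0)$ and $y=(s,0)$. Define the *strip* $T(x,y)=[s/3,2s/3]\times[-1,1]$. A pair $\{a,b\}$ with an end in the strip is *flat* if $|a_2-b_2|\le5\sqrt{|ab|/s}$.

**LEMMA 3:** Let $(x,y)$ and $(a,b)$ be arcs with $a\in T(x,y)$ and $|ab|\le s/16$. If $\{a,b\}$ is not flat, their exchange is improving and both new edges have length at least $s/4$.

PROOF: Write $r=|ab|$ and $\lambda=|a_2-b_2|$. We have $a_1\ge s/3$ and $s-b_1\ge s/4$, which bound the new lengths from below. They also give

$$|xa|\le a_1+2/s,\qquad |yb|\le s-b_1+4(1+\lambda^2)/s .$$

Since $r+b_1-a_1\ge\lambda^2/(2r)$, the gain is at least $\lambda^2/(4r)-6/s$. This is positive when $\lambda^2>25r/s$. ∎

The last lemma converts drift bounds into bounds valid for unlimited time.

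**LEMMA 4:** Let a function $Y$ of the tour be monitored from time $t_1$ until a stopping time. Suppose that during monitoring:

- $0\le Y\le Y_{\max}$;
- the drift of $Y$ is at most $-\rho Y$ whenever $Y>\theta$;
- one exchange takes $Y\le\theta$ to at most $K\theta$;
- at most $M$ exchanges increase $Y$.

Given $\Theta>\theta$ and $\tau>0$, say that an *alarm* occurs if $Y\ge\Theta$ at a monitored time $t\ge t_1+\tau$. Then there is a nonnegative supermartingale that jumps only when $Y$ does, is at least 1 at an alarm, and starts at no more than

$$Y_{\max}e^{-\rho\tau}/\theta+MK\theta/\Theta .$$

PROOF: Let $J$ count the increases so far. Take $(M-J)K\theta/\Theta+V$, where $V=e^{\rho(t-t_1-\tau)}Y/\theta$ before $Y$ is first at most $\theta$, and $V=(Y/\Theta)\mathbf 1_{Y>\theta}$ from then on. When $Y>\theta$, the drift of $V$ is nonpositive. When $Y\le\theta$, any increase of $V$ is paid for by the first term. ∎

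## THE DISAPPEARANCE OF LONG EDGES

A small constant $\gamma=\gamma(\kappa)\le1/4$ will be fixed below, and $\eta=\gamma/1000$. Let $\ell$ range over the powers of two up to $\ell_{\max}$, the first one that is at least $\sqrt{2n}$. Define

$$\tau(\ell)=\ell^{-\eta/2},\qquad t(\ell_{\max})=0,\qquad t(\ell/2)=t(\ell)+2\tau(\ell).$$

Thus $t(\ell)=O(\ell^{-\eta/2})$.

Consider the grid points $z\in\ell\mathbb Z^2$ within $\ell$ of the square, and let $\Omega$ be the disc of radius $\ell^2$ about $z$. Call $z$ *quiet* at a given time if no edge longer than $\ell$ has an end in $\Omega$. Call $z$ *bad at scale $\ell$* if both of the following hold:

- $z$ is quiet at all times $t\ge t(\ell)$;
- at some time $t\ge t(\ell/2)$, an edge longer than $\ell/2$ has an end within $\ell$ of $z$.

**PROPOSITION:** For every $\alpha\ge1$ there is $\ell_0$ such that, overwhelmingly, at most $n\ell^{-\alpha}$ grid points are bad at each scale $\ell\ge\ell_0$.

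PROOF: Put $B=4\alpha+50$ and $D=\ell^{1-\gamma/4}$. Throughout, $\ell$ is sufficiently large.

*Regular points.* Call $z$ *regular* if the cities within $2\ell^2$ of it satisfy the following conditions.

(R1) No unit disc contains more than $\ell^\eta$ of them.

(R2) Every positive gain formed from four of them is at least $\ell^{-B}$.

(R3) For cities $x,y\in\Omega$ at distance $s\in[\ell^{1-\eta},\ell]$, the strip $T(x,y)$ contains at least $s/20$ cities. At most $s/100$ of these belong to a flat pair shorter than $\ell^{1/8}$. Each of them belongs to at most $d\ell^{-\gamma/10}$ flat pairs of scale $d$, for $\ell^{1/8}/2\le d\le D$.

We claim that $z$ is irregular with probability at most $\ell^{-2\alpha-7}$. Condition (R1) follows from the Poisson tail bound.

For (R2), take points $y,a$ in a disc of radius $r$. Elliptic coordinates with foci $y,a$ show that the set of $x$ in the disc for which $|xy|-|xa|$ lies in a given interval of length $h$ has area

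$$O\bigl(r^2\sqrt{h/|ya|}\bigr). \tag{4}$$

The expected number of quadruples violating (R2) is therefore $O(\ell^{16-B/2})$.

For (R3), fix $x,y$. The strip meets the square in area at least $s/10$. The flat partners of a city at distance less than $2d$ lie in a region of area $O(d^{3/2}s^{-1/2})$, which is $O(d\ell^{-\gamma/8+\eta/2})$ for $d\le D$. Poisson tails give the first and third requirements.

For the second requirement, cut the strip into blocks of length $\ell^{1/8}$. A block contains an end of a flat pair shorter than $\ell^{1/8}$ with probability $O(\ell^{5/16}s^{-1/2})\le\ell^{-1/8}$. These events are independent along every third block. By Chernoff's bound and (R1), only $O(s\ell^{\eta-1/8})$ cities are involved.

The failure probabilities for (R1) and (R3) are smaller than every power of $\ell$, even after summing over $x,y$. This proves the claim.

*The monitored functions.* Condition on the cities and fix a regular $z$. An exchange is *local* if its four cities lie within $2\ell^2$ of $z$. We monitor three kinds of function. All monitoring at $z$ stops when $z$ ceases to be quiet, when an alarm occurs, or when $M=\ell^{2B}$ local exchanges have occurred after $t(\ell)$.

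The sums $F_{q,z'}$ are now restricted to edges with both ends in $\Omega$, and their centers $z'$ lie within $\ell^2/2$ of $z$. An exchange that creates an edge inside $\Omega$ removes two edges that each have an end in $\Omega$. Both therefore have length at most $\ell$, and the exchange is local. There are at most $\ell^9$ such exchanges available at any moment.

If such an exchange involves a city outside $\Omega$, all its weights are at most $e^{-c\ell}$. These boundary exchanges contribute at most 1 to $F_{q,z'}^\uparrow$. Lemma 2 applies to the others.

*First function: a low moment.* Let $q=1+\gamma$ and $G=F_{q,z'}$, for each grid point $z'$ within $\ell^2/2$ of $z$. For a class with $N$ arcs inside $\Omega$, let $w$ be the weight of any one of them. Put

$$Q_d=\sum_{\text{classes of scale }d}N^2d^qw,\qquad Q=\sum_dQ_d .$$

Exchanges within classes give $G^\downarrow\ge cQ-CG$, with absolute constants.

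By Lemma 2, edges of scales $d\ge d'$ can increase $G$ only if they have ends within $8d'$ of each other. Partition the plane into squares $I$ of side $d'$. Let $k_I$ and $k'_I$ count the ends in $I$ of the edges of scales $d$ and $d'$, and let $w_I$ be the weight at the center of $I$. These two scales contribute to $G^\uparrow$ at most

$$C\kappa\gamma(d'/d)^{1/8}\sum_{I,I'}w_I(dd')^{q/2}k_Ik'_{I'}\ \le\ C\kappa\gamma(d'/d)^{1/8}\sum_Iw_I\left(d^qk_I^2+d'^{\,q}k_I'^{\,2}\right),$$

where $I'$ ranges over the $O(1)$ squares near $I$. The last sum is at most $C(Q_d+Q_{d'})$. For its first part, merge the squares into squares of side $d$, which can only increase a sum of squares. Summing over the scales gives $G^\uparrow\le C\kappa\gamma Q+1$, with $C$ absolute. We fix $\gamma$ so small that

$$2G^\uparrow-\tfrac12G^\downarrow\le-cQ+CG+2 .$$

Edges shorter than 1 contribute $O(\ell^{2+\eta})$ to $G$, by (R1). The sum of $d^qw$ over the occupied classes with $d\ge1$ is $O(\ell^2)$, because $q<2$. If $G>\ell^{2+2\eta}$, Cauchy's inequality therefore gives $Q\ge cG^2/\ell^2$, and so

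$$2G^\uparrow-\tfrac12G^\downarrow\le-\ell^\eta G. \tag{5}$$

The alarm level for $G$ is $\ell^{2+3\eta}$.

*Second function: flat edges.* For $x,y,d$ as in (R3), with $x,y$ within $\ell^2/2$ of $z$, let $H$ count the tour edges that are flat pairs of scale $d$. Each pair is created at rate at most $2\kappa$, so

$$H^\uparrow\le Cd\,\ell^{1+\eta-\gamma/10}.$$

These edges occupy $O(\ell/d)$ classes, and an exchange within a class lowers $H$ by 2. Hence $H^\downarrow\ge cH^2d/\ell-H$. If $H>\ell^{1-3\eta}$, it follows that

$$2H^\uparrow-\tfrac12H^\downarrow\le-\ell^\eta H. \tag{6}$$

The alarm level for $H$ is $\ell^{1-2\eta}$.

*Third function: a high moment.* Let $\Phi=F_{p,z}$, where $p$ is a large constant. Suppose that every $G$ and $H$ is below its alarm level. Attribute each exchange to its longer removed edge. Consider an arc $e=(x,y)$ of length $s\ge\ell^{1-\eta}$ with an end within $\ell^2/4$ of $z$.

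The bound on a nearby $G$ shows that $\sum|f|^{1+\gamma}\le C\ell^{2+3\eta}$ over the edges $f$ with an end within $10\ell$ of $e$. So at most $\ell^{1-\gamma/2}$ cities of $T(x,y)$ have an outgoing arc of length at least $D$. By (R3) and the bounds on $H$, at most $s/100+O(\ell^{1-2\eta}\log\ell)$ others have a flat outgoing arc. At least $s/40$ cities remain. By Lemmas 3 and 2(a), they contribute at least $c\,w(e)s^{p+1}$ to $\Phi^\downarrow$.

The exchanges attributed to $e$ contribute at most $Cw(e)s^{p-1}\sum|f|$ to $\Phi^\uparrow$. Here the sum is over edges $f$ with $|f|\le s$ and an end within $4|f|$ of $x$ or $y$. The terms with $|f|\le\sqrt\ell$ total $O(\ell^{3/2+\eta})$, by (R1). The other terms total $O(\ell^{2+3\eta-\gamma/2})$, by the bound on $G$. Both totals are $o(s^2)$. The net contribution of $e$ to the drift is thus at most $-c\,w(e)s^{p+1}$.

All remaining edges are shorter than $\ell^{1-\eta}$ or have weight at most $e^{-c\ell}$. They contribute $O(\ell^{p(1-\eta)+9})$ to both $\Phi$ and $\Phi^\uparrow$. Consequently

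$$\text{drift of }\Phi\le-\ell^\eta\Phi\qquad\text{whenever }\Phi>\ell^{p(1-\eta)+10}. \tag{7}$$

One exchange raises $\Phi$ to at most $C\Phi+1$. The alarm level for $\Phi$ is $\ell^{p-1}$. While $z$ is quiet, any edge longer than $\ell/2$ with an end within $\ell$ of $z$ puts $\Phi$ above this level.

*Probability of alarms.* Apply Lemma 4 with $\rho=\ell^\eta$ and $\tau=\tau(\ell)$. Monitor the functions $G^p$ and $H^p$ from time $t(\ell)$, and $\Phi$ from time $t(\ell)+\tau$. The jumps of $G$ and $H$ are $O(\ell^{1+\gamma})$ and $O(1)$, so (2) and (5)–(7) supply the drift hypotheses.

There are at most $\ell^{10}$ functions, each bounded by a power of $\ell$. Add their supermartingales, holding that of $\Phi$ at its initial bound until its monitoring begins. The sum starts at no more than $C\ell^{2B+21-\eta p}$, and is at least 1 after an alarm. Choose $p$ so that the initial value is at most $\ell^{-2\alpha-7}$.

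Now take regular points at mutual distances at least $10\ell^2$. No exchange changes the monitored functions at two of them, since it would have to remove two widely separated edges of length at most $\ell$, and would not be improving. The product of their supermartingales is therefore a supermartingale. Hence any $k$ such points all have alarms with probability at most $\ell^{-(2\alpha+7)k}$. By independence, the same bound holds for the event that $k$ separated points are all irregular.

*Counting bad points.* A bad point is irregular, has an alarm, or is regular and sees at least $M$ local exchanges after $t(\ell)$.

On the overwhelming event of Lemma 1, the length at time $t(\ell)$ is at most $2n\ell$. This is trivial at the top scale. An exchange is local to $O(\ell^2)$ grid points, so (R2) shows that there are only $O(n\ell^{3-B})$ points of the third kind.

Split the $O(n/\ell^2)$ grid points into $O(\ell^2)$ separated families, and put $k=\lceil n\ell^{-\alpha-3}\rceil$. Use $\binom Nk\le(eN/k)^k$. The probability that some family has $k$ irregular points or $k$ alarms is at most $\ell^{-\alpha k}$. Otherwise there are at most $n\ell^{-\alpha}$ bad points.

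For $\ell\le n^{1/(2\alpha+6)}$, this failure probability is at most $2^{-\sqrt n}$. For larger $\ell$ and large $n$, we may repeat the argument with any fixed $\alpha'>\alpha$, since the definition of a bad point does not involve $\alpha$. The failure probability is then at most $n^{-\alpha'/(2\alpha+6)}$. Summing over the scales completes the proof. ∎

## TRAPS AND THE PROOF OF THEOREM 1

Take $\alpha=410$. Let $R\ge\ell_0$ be a large power of two, independent of $n$, and put $\varepsilon=R^{-20}$. Choose a lattice of *sites* $o$ with spacing $20R$, each at least $10R$ from the boundary.

A site is *protected* if, at every scale $\ell>R$, no grid point within $\ell^2$ of it is bad. Overwhelmingly, only $O(nR^{-406})$ sites are unprotected. At a protected site, for every power of two $\ell$ with $R\le\ell\le\ell_{\max}$,

$$\text{from time }t(\ell)\text{ on, no edge longer than }\ell\text{ has an end within }2\ell^2\text{ of }o. \tag{8}$$

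Indeed, (8) is trivial for $\ell_{\max}$. If it holds for $\ell>R$, the grid points within $\ell^2$ of $o$ are quiet from time $t(\ell)$ on. Since they are not bad, (8) holds for $\ell/2$.

*The configuration.* A site is *prepared* if each of the five discs of radius $\varepsilon^2/100$ centered at

$$o+(-\varepsilon,0),\quad o+\varepsilon^2(0,6),\quad o+\varepsilon^2(-2,0),\quad o+\varepsilon^2(1,0),\quad o+(\varepsilon,0)$$

contains exactly one city, and the other cities within $10R$ of $o$ satisfy two conditions.

(i) Each is at least $R^{-5}$ from the horizontal line through $o$.

(ii) Any two of them, $x$ and $y$, have $|xy|\ge20\varepsilon$ and $|ox|+|oy|-|xy|\ge20\varepsilon$.

Call the five cities $a_1,\dots,a_5$, in the order listed. An edge is *inner*, *boundary*, or *outer* for this site according as two, one, or none of its ends are among them.

By (4), the expected number of violations of (i) and (ii) is $O(R^{-4})$. Sites are therefore prepared independently, each with probability at least $c\varepsilon^{20}$. Overwhelmingly, the number of prepared sites is $N_0\ge cnR^{-402}$.

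**LEMMA 5:** At a prepared and protected site, from time $t(R)$ on, no exchange of an inner edge with an outer edge is improving. If the tour contains the path $a_1a_2a_3a_4a_5$ at such a time, it contains this path forever. Reordering the three middle cities of this path saves at least $\varepsilon^2$.

PROOF: Exchanging an inner edge with an outer edge $\{x,y\}$ gains at most $|xy|-|ox|-|oy|+7\varepsilon$. If this is positive, both $x$ and $y$ lie within $|xy|+1$ of $o$. Then (8) forces $|xy|\le R$, which contradicts (ii).

Table 1 gives the lengths of the relevant paths from $a_1$ to $a_5$, less $2\varepsilon$, in units of $\varepsilon^2$. Each entry is accurate to within $0.1$.

TABLE 1. *Path Lengths Within a Prepared Site*

| Middle cities | 2, 3, 4 | 3, 2, 4 | 2, 4, 3 | 4, 3, 2 | 3, 4, 2 |
|---|---|---|---|---|---|
| Length | 8.32 | 9.41 | 11.08 | 10.32 | 7.08 |

The second, third, and fourth entries are the results of the three exchanges within the path. None is improving. The last entry gives the stated saving.

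It remains to consider a boundary edge, say $\{x,a_1\}$, exchanged with $\{a_i,a_{i+1}\}$ for $2\le i\le4$. By (8), $|ox|\le R+1$. If $\varphi$ is the angle between $ox$ and the horizontal, (i) gives $1-|\cos\varphi|\ge cR^{-12}$. The gain is

$$(|xa_1|-|xa_i|)+(|a_ia_{i+1}|-|a_1a_{i+1}|)\le\varepsilon|\cos\varphi|-\varepsilon+O(\varepsilon^2R^5)<0 .$$

The same calculation applies at $a_5$. Thus no improving exchange removes an edge of the path. ∎

*Sites without inner edges.* Call a prepared site *spoiled* if it has an inner edge at some time up to $t(R)$.

In a random tour on $N$ cities, any $k$ specified edges are all present with probability at most $(2/(N-k))^k$. There are at most $n$ inner pairs in all. So, overwhelmingly, the initial tour spoils at most $\sqrt n$ sites.

Exchanges that create inner edges have total rate at most $20\kappa N_0$, and each spoils at most two sites. Overwhelmingly, the number of spoiled sites is therefore $O(R^{-\eta/2}N_0)$.

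*Assembly of the path.* We construct the search from independent Poisson clocks of rate $\kappa$, two for each pair of cities. Each ring carries an independent uniform mark in $[0,\kappa]$.

At each moment, label the two exchanges that would create a given edge as 1 and 2, in decreasing order of gain. When clock $j$ of that pair rings, perform exchange $j$ provided that it is improving, that the pair is its shorter new edge, and that the mark does not exceed its weight. Every improving exchange then occurs at its correct rate.

Call a prepared site *successful* if, during $[t(R),t(R)+1]$:

- the first clocks of $\{a_1,a_2\},\dots,\{a_4,a_5\}$ ring once each, in this order, with marks at most 1;
- its other sixteen inner clocks do not ring.

Given the cities, these events are independent. Their common probability $\pi>0$ depends only on $\kappa$.

Consider a successful site that is protected and unspoiled. By Lemma 5, an exchange that removes an inner edge must use an inner or boundary edge as its partner, and so also creates an inner edge. By (8), (i), and (ii), an exchange that creates an inner edge has an inner edge as its shorter new edge. Hence only the inner clocks can change the set of inner edges.

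Suppose that the inner edges form the path $a_1\cdots a_i$ when the clock of $\{a_i,a_{i+1}\}$ rings. At least one of the two exchanges creating this pair removes two boundary edges, and any such exchange gains at least $13\varepsilon$, by (ii). An exchange that removes $\{a_{i-1},a_i\}$ instead gains at most $6\varepsilon$. Exchange 1 is therefore of the first type, and it is performed. After the four rings, the tour contains $a_1a_2a_3a_4a_5$. By Lemma 5, so does the final tour.

Overwhelmingly, at least $\pi N_0/2$ prepared sites are successful. The spoiled and unprotected sites number $O(R^{-\eta/2}N_0)$ and $O(R^{-4}N_0)$, with constants independent of $R$. Fix $R$ so large that together they number at most $\pi N_0/4$.

The final tour then contains at least $\pi N_0/4$ disjoint paths, each of which can be shortened by $\varepsilon^2$ with its ends fixed. Therefore

$$L-L^*\ge\pi N_0\varepsilon^2/4\ge cR^{-442}n .$$

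Together with Lemma 1, this proves Theorem 1. ∎

## CONCLUSIONS

On large uniform Euclidean problems, randomized 2-opt leaves a positive density of defects, and polynomially many restarts do not remove them. The optimum is thus separated by a fixed percentage from every value that such sampling is likely to reveal. Taking minima over longer blocks of runs, as the extreme-value argument recommends, concentrates the observations for most block sizes without closing this gap.

There are three limitations. The constant $\delta$ obtained here is far smaller than the gaps seen in experiments. Deterministic scanning and best-improvement rules are not covered. Finally, when each observation is a single run, as in the experiments of [8], we prove that the interval either misses the optimum or has relative width bounded away from zero. Showing that its coverage tends to zero in that case would require an additional argument, such as a concentration theorem for the output of 2-opt.
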